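# The Cost of Conservative Gradients for Warm Starting Iterative Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Warm starting linear system solvers in iterative Gaussian processes requires freezing the probe vectors of the gradient estimator. The guarantee of Lin et al. (2024) for this procedure assumes that the frozen gradient is *conservative*, that is, the gradient of some objective. We determine what it costs to meet this assumption.

(i) On every dataset with $n\ge2$ points, there is a model with three hyperparameters for which no continuously differentiable sampler of i.i.d. Gaussian probes makes the pathwise estimator conservative. If the solutions move at a bounded mean-square speed, the curl is at least of the order of the sampling noise.

(ii) Consider any continuous estimator which accesses a kernel matrix with spectrum in $(1,\kappa)$ through adaptive products and exact linear solves. One solve gives an unbiased gradient, but an unbiased conservative gradient needs $\Omega(n)$ queries in the worst case. With bias $\beta\le1$ in the log-determinant, the optimal number is $\Theta(\min\{n,\kappa^{1/4}\log(n/\beta)\})$, provided that $\kappa\ge16$ and $n/\beta\ge\kappa^{1/4+\epsilon}$ for a fixed $\epsilon>0$.

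(iii) Random diagonal shifts remove the obstruction. They give an unbiased conservative estimator with one solve per probe. With at least polylogarithmically many probes, its variance is within a logarithmic factor of the pathwise variance.

## 1 Introduction

Iterative Gaussian processes (GPs) learn hyperparameters from stochastic estimates of the marginal likelihood gradient, computed by solving linear systems against random probe vectors [3]. Lin et al. [1] obtain speed-ups of up to $72\times$ by combining a pathwise estimator with warm starts. For one solution to be a good initialisation for the next, the randomness behind the probes is drawn once and then frozen. The optimiser therefore follows a fixed vector field.

It is not clear that this field optimises anything. The guarantees in [1, 2] concern the maximiser of an implied objective, and assume that this objective exists. Lin et al. note that the assumption can fail, and argue that it holds approximately when there are many probes. The natural improvement would be an equally cheap estimator for which it holds. Earlier work treats frozen gradients as estimating equations without an objective [4], or constructs objectives which are biased [5, 6].

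In this paper, we show that this improvement is impossible in two broad classes of estimators, and possible just outside them. Our contributions are as follows:

- We prove that the **pathwise estimator cannot be made conservative** by any smooth way of freezing i.i.d. Gaussian probes. Three hyperparameters suffice, and we bound the curl from below for every number of probes.
- We prove a **lower bound for all continuous estimators built from products and linear solves**, including adaptive and nonlinear ones. Being unbiased and conservative takes $\Omega(n)$ queries. With bias, we obtain matching bounds outside a narrow range of parameters.
- We construct a **randomly shifted estimator** which is unbiased and conservative, can be warm started, and needs no prior samples. For this estimator, the guarantee of [1] holds without assuming an objective.

The closest lower bounds allow only matrix-vector products. Chewi et al. [7] and Dereziński et al. [8] relate the cost of estimating spectral sums to polynomial approximation. The general bound in [8] needs $n\gtrsim t^6/\alpha^2$ for degree $t$ and approximation error $\alpha$. Childs [9] proves linear lower bounds using signed measures whose Fourier transforms vanish on low-rank matrices, and we use that principle. None of these results covers an exact solver, which makes unbiased gradients trivial. Our bound allows such a solver, concerns conservativeness rather than accuracy, and needs a dimension only linear in the number of queries.

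## 2 Marginal Likelihood Optimisation with Frozen Probes

Let $y\in\mathbb R^n$ be the targets, with $n\ge2$, and let $H_\theta$ be the kernel matrix including observation noise. Up to a constant, the log marginal likelihood is
$$\mathcal L(\theta)=-\tfrac12y^{\mathsf T}H_\theta^{-1}y-\tfrac12\log\det H_\theta .$$
One solve gives the exact gradient of the first term. The second requires an estimate of $\operatorname{tr}(H^{-1}\partial H)$, where $\partial$ is a derivative in a hyperparameter. We treat all solves as exact, so that warm starting affects the gradient only through the frozen probes. The letters $c,C$ denote positive absolute constants.

**Gradient Estimators** The standard estimator averages $z_j^{\mathsf T}H^{-1}(\partial H)z_j$ over $s$ probes $z_j\sim\mathcal N(0,I)$ [10]. The pathwise estimator averages $\hat z_j^{\mathsf T}(\partial H)\hat z_j$ over probes $\hat z_j\sim\mathcal N(0,H^{-1})$, obtained by solving against prior samples. With $X=H^{-1/2}(\partial H)H^{-1/2}$, its variance is $2\|X\|_F^2/s$. The expected squared distance from the origin to a solution is $\mathbb E\|\hat z_j\|_H^2=n$, where $\|v\|_H^2=v^{\mathsf T}Hv$ [1].

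**Conservative Estimators** We call an estimator conservative if, for almost every seed, it is the gradient of a function. On a convex domain, a continuous field is a gradient exactly when its integral around every triangle vanishes. For a $C^1$ field in three dimensions, this means that its curl vanishes.

## 3 The Pathwise Estimator Is Not Conservative

The law of $\hat z(\theta)$ at each $\theta$ does not determine how a frozen probe moves with $\theta$. Cholesky factors, symmetric square roots, feature maps and nonlinear samplers all give different fields. We rule them out together.

**A Model with Three Hyperparameters** Take any fixed $K\succ0$, and add a linear kernel on two features with unknown weight covariance:
$$H=K+F\Sigma F^{\mathsf T},\qquad F\in\mathbb R^{n\times2}\text{ of rank two},\qquad\Sigma\succ0 .$$
Put $M=F^{\mathsf T}K^{-1}F$ and $P=\Sigma+M^{-1}$. The Woodbury identity gives $F^{\mathsf T}H^{-1}F=P^{-1}$. Choose any reference value $\Sigma_0\succeq M^{-1}$, and change the basis of the two features so that $\Sigma_0+M^{-1}=I$. We use the coordinates
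$$P=\begin{pmatrix}\theta_0+\theta_1&\theta_2\\ \theta_2&\theta_0-\theta_1\end{pmatrix},\qquad \theta\in B=\{\theta:|\theta-(1,0,0)|<\tfrac14\}.$$
On $B$ we have $P\succ I/2\succeq M^{-1}$, so $\Sigma\succ0$.

A *frozen probe* is a random $C^1$ map $\hat z:B\to\mathbb R^n$ with $\hat z(\theta)\sim\mathcal N(0,H_\theta^{-1})$ for every $\theta$. It may be tailored to the model and use unlimited computation. Let $\tilde g$ be the pathwise estimate of $\nabla\mathcal L$ from $s$ frozen probes which are i.i.d., possibly conditionally on shared randomness. Define
$$R^2=\frac1{|B|}\int_B\mathbb E|\operatorname{curl}\tilde g|^2\,d\theta,\qquad W^2=\frac1{|B|}\int_B\sum_{i=0}^2\mathbb E\Big\|\frac{\partial\hat z}{\partial\theta_i}\Big\|_{H_\theta}^2d\theta .$$
Thus $W$ measures the distance from a warm start to the new solution, per unit step.

**Theorem 1.** *For every such model, every frozen probe and every $s\ge1$, we have $R>0$, so the estimator is not conservative. If $W<\infty$, then*
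$$R\ \ge\ \frac{c}{(1+W)\sqrt s}.$$

See Appendix A.1 for the proof. It exploits the strict concavity of the Gaussian normalising constant $\sqrt{\det P}$ along rank-one directions. The conflict between a square root and a polynomial Jacobian recalls Milnor's proof of the hairy ball theorem [11].

**Do More Probes Help?** Each coordinate of $\tilde g$ has standard deviation of order $s^{-1/2}$ on $B$. For bounded $W$, the curl therefore never becomes small relative to the noise.

The rate is attained. Take $\hat z=H^{-1}(K^{1/2}w+F\Sigma^{1/2}w')$ with independent standard normal $w,w'$. Then
$$\partial\hat z=H^{-1}F\big((\partial\Sigma^{1/2})w'-(\partial\Sigma)F^{\mathsf T}\hat z\big),$$
and $\Sigma\succeq I/8$ on $B$, so $W\le C$. The curl for one probe has mean zero and bounded variance, so independent probes give $R\le C/\sqrt s$.

**Is Smoothness Needed?** Some regularity is needed, as the Gumbel process of Maddison et al. [12] shows. Let $(z_i,\gamma_i)$ be a Poisson process with intensity $e^{-\gamma}dz\,d\gamma$. The point $\hat z$ attaining $\min_i(z_i^{\mathsf T}Hz_i-2\gamma_i)$ has law $\mathcal N(0,H^{-1})$, and the minimum has gradient $\hat z\hat z^{\mathsf T}$ almost everywhere. This sampler has an objective, but its probes jump.

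## 4 Conservative Estimation on a Limited Budget of Solves

We now drop all assumptions on the form of the estimator and restrict only its access to the matrix.

**Query Model** Fix $\kappa>1$, and let $\mathcal H$ be the set of real symmetric $n\times n$ matrices with spectrum in $(1,\kappa)$. An estimator with *budget* $q$ draws a seed $\omega$. It then makes at most $q$ solves $b\mapsto H^{-1}b$ and at most $q$ products $b\mapsto Hb$, in any adaptive order. It returns a symmetric matrix $G_\omega(H)$, and estimates the trace term by $\operatorname{tr}(G_\omega(H)\,\partial H)$.

The queries and the output are Borel functions of the seed and earlier answers. We assume that each $G_\omega$ is continuous on $\mathcal H$ and that $\mathbb E\|G_\omega(H)\|$ is locally bounded. The standard estimator has budget $s$ and satisfies $\mathbb EG_\omega(H)=H^{-1}$. Prior samples and shifted solves are not part of this model.

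**Bias and Circulation** The change in log-determinant which the frozen estimator reports along a segment is
$$\mathcal I_\omega(H,H')=\int_0^1\operatorname{tr}\big(G_\omega(H+t(H'-H))\,(H'-H)\big)\,dt .$$
With suprema over $\mathcal H$, define the bias and the circulation by
$$\beta=\sup_{H,H'}\Big|\mathbb E\,\mathcal I_\omega(H,H')-\log\frac{\det H'}{\det H}\Big|,$$
$$\Gamma=\mathbb E\sup_{H,H',H''}\big|\mathcal I_\omega(H,H')+\mathcal I_\omega(H',H'')+\mathcal I_\omega(H'',H)\big| .$$
Unbiased estimators have $\beta=0$, and conservative estimators are those with $\Gamma=0$. Finally, let
$$\Lambda_d=\operatorname{span}\{x^{-d},\dots,x^d\},\qquad E_d=\min_{p\in\Lambda_d}\ \max_{1\le x\le\kappa}|\log x-p(x)|>0 .$$

**Theorem 2.** *Every estimator with budget $q$ satisfies*
$$2\beta+\Gamma\ \ge\ 4\Big\lfloor\frac n{8q+10}\Big\rfloor E_{2q+2}.$$
*Conversely, there is a conservative estimator with budget $q$ and $\beta\le2nE_q$.*

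**How Many Solves Does an Objective Cost?** Let $q^*(\beta)$ be the least budget of a conservative estimator with bias at most $\beta$.

**Corollary 3.** *For every $\kappa>1$, we have $(n-10)/8<q^*(0)\le n$. For $\kappa\ge16$ and $0<\beta\le1$,*
$$c\min\Big\{n,\ \kappa^{1/4}\log\Big(2+\frac n{\beta\kappa^{1/4}}\Big)\Big\}\ \le\ q^*(\beta)+1\ \le\ C\min\Big\{n,\ \kappa^{1/4}\log\Big(2+\frac n\beta\Big)\Big\}.$$

See Appendices A.2–A.4 for the proofs. The two sides have the same order if $n\le\kappa^{1/4}$. They also do if $n/\beta\ge\kappa^{1/4+\epsilon}$, with constants depending on $\epsilon$. In particular, an exactly unbiased objective costs a constant fraction of the queries needed to read the whole matrix, however well conditioned it is.

**Why Is an Objective Harder Than a Gradient?** The matrices consistent with a given list of answers form a convex set on which $G_\omega$ is constant. An objective must be affine on this set. It then has the same mean under any two matrix distributions which a slightly larger budget cannot distinguish. We construct two such distributions with different mean log-determinants, by leaving one eigenvalue out of a fixed list.

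**Scope of the Bound** The triangle in the definition of $\Gamma$ may depend on the seed. However, if $\Gamma>0$, then by continuity one of the countably many triangles with rational vertices has nonzero circulation with positive probability. Conservativeness thus already fails on a fixed mixture of three kernels with two free weights.

The budget is a worst-case limit. Randomised truncation [13, 14] removes bias at a small expected cost by occasionally making many queries, which is consistent with Corollary 3.

## 5 Conservative Estimation with Randomly Shifted Systems

The obstruction disappears if the solver may add a multiple of the identity to $H$. We use
$$\log\lambda=\int_0^\infty\Big(\frac1{1+t}-\frac1{\lambda+t}\Big)dt,\qquad\frac1\lambda=\int_0^\infty\frac{dt}{(\lambda+t)^2}.\tag{1}$$
Rational approximations of the log-determinant with fixed shifts are well established [15, 16]. Here, each probe receives one random shift, which is frozen along with it.

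Let $(t_j,w_j)$ be positive random nodes and weights with $\mathbb E\sum_jw_jf(t_j)=\int_0^\infty f$ for all Borel $f\ge0$. Draw $z_j\sim\mathcal N(0,I)$ independently of them and of each other, and set
$$v_j=(H+t_jI)^{-1}z_j,\qquad\varphi(H)=\sum_jw_j\Big(\frac{|z_j|^2}{1+t_j}-z_j^{\mathsf T}v_j\Big),\qquad G(H)=\sum_jw_jv_jv_j^{\mathsf T}.$$
A single node with density $(1+t)^{-2}$ and weight $(1+t)^2$ is admissible.

**Choosing the Shifts** To control the variance, we randomly offset a trapezoidal rule [17] in $\log t$. For $s\ge3$, let $\delta=1/(ns)$ and $h=\log(\kappa/\delta^2)/(s-2)$, and draw $U$ uniformly from $(0,1)$. Set
$$\begin{aligned}t_0&=\delta U,&w_0&=\delta,\\ t_j&=\delta e^{h(j-1+U)},&w_j&=ht_j\quad(1\le j\le s-2),\\ t_{s-1}&=\kappa/(\delta U),&w_{s-1}&=t_{s-1}/U.\end{aligned}\tag{2}$$
The nodes sweep out intervals which partition $(0,\infty)$, and $w_j=|dt_j/dU|$, so this rule is admissible.

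**Theorem 4.** *Let $H\in\mathcal H$. For every admissible rule:*

*(a) $G=\nabla\varphi$ for every seed, $\mathbb E\varphi(H)=\log\det H$, and $\mathbb EG(H)=H^{-1}$.*

*(b) The cold start and warm start distances satisfy $\mathbb E\sum_jw_j\|v_j\|_H^2=n$ and $\mathbb E\sum_jw_j\|\partial v_j\|_H^2\le\|X\|_F^2$.*

*For the rule (2):*

*(c) If $h\le\min\{1,\pi^2/\log n\}$, then $\operatorname{Var}\operatorname{tr}(G\,\partial H)\le C\,\|X\|_F^2\log(\kappa ns)/s$.*

*(d) Let $\theta\mapsto H_\theta\in\mathcal H$ be continuous on a compact set, and let $\tilde\theta$ maximise $-\frac12y^{\mathsf T}H_\theta^{-1}y-\frac12\varphi(H_\theta)$. Then $\mathcal L(\tilde\theta)\to\max\mathcal L$ in probability as $s\to\infty$.*

See Appendix A.5 for the proof. The condition in (c) holds once $s\ge C\log(\kappa n)\log n$.

**Comparison with the Pathwise Estimator** Each shifted system is at least as well conditioned as $H$, and all systems share their kernel evaluations. The same solves give the objective value, and no random features are needed. In exchange, the variance bound has an extra logarithm, and the solutions no longer directly provide posterior function samples. We have not evaluated the estimator empirically.

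## 6 Conclusion

We studied the assumption that a frozen gradient estimator has an objective. Firstly, no smooth sampler of i.i.d. Gaussian probes gives the pathwise estimator this property, already with three hyperparameters. Secondly, continuous estimators built from products and unshifted solves need a linear worst-case budget to have it without bias. With small bias, the cost is governed by $\kappa^{1/4}$. Finally, one randomly shifted solve suffices. It remains open whether the logarithm in Theorem 4(c) is necessary, and whether Theorem 1 has an analogue for arbitrarily coupled probes.

## A Mathematical Derivations

### A.1 Curl of the Pathwise Estimator

Consider one probe, and put $u=F^{\mathsf T}\hat z\sim\mathcal N(0,P^{-1})$. Its estimate of $\nabla_\theta\log\det H$ is
$$g=\Phi(u),\qquad\Phi(u)=(u_1^2+u_2^2,\ u_1^2-u_2^2,\ 2u_1u_2).$$
With $\eta=\operatorname{diag}(1,-1,-1)$, we have
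$$\Phi(u)^{\mathsf T}\eta\,\Phi(u)=0,\qquad\det P=\theta^{\mathsf T}\eta\,\theta,\qquad u^{\mathsf T}Pu=\theta\cdot\Phi(u).$$
Define $V(u)=|u|^{-1/2}\eta\,\Phi(u)$ and $V(0)=0$. This map is $C^1$, with $|V(u)|=\sqrt2|u|^{3/2}$ and $\|DV(u)\|\le C|u|^{1/2}$. Write $v(\theta)=V(u(\theta))$. Fix once and for all a smooth nonzero $\psi\ge0$ with compact support in $B$.

**Lemma 5.** *For every $C^1$ map $u:B\to\mathbb R^2$,*
$$\Big|\int_Bv^{\mathsf T}(\nabla^2\psi)\,v\Big|\le C\int_B|\operatorname{curl}g|\,\big(\|Du\|+|u|\big).$$

*Proof.* Let $N=Dv$ and $\sigma_2(N)=\frac12((\operatorname{tr}N)^2-\operatorname{tr}N^2)$. For smooth $v$, the product rule gives
$$\sum_{i,j}\partial_i\partial_j(v_iv_j)=2\sigma_2(N)+2\operatorname{div}(Nv).$$
Integrating by parts,
$$\int v^{\mathsf T}(\nabla^2\psi)v=2\int\big(\psi\,\sigma_2(N)-\nabla\psi\cdot Nv\big).\tag{3}$$
This extends to $C^1$ fields by mollification.

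Where $u=0$, we have $N=0$. Elsewhere, let $J=Dg$. Differentiating $g^{\mathsf T}\eta g=0$ gives $J^{\mathsf T}v=0$, so
$$|Jv|=|(J-J^{\mathsf T})v|\le|\operatorname{curl}g|\,|v| .$$
The last two coordinates of $\Phi$ are the complex square of $u$, so $|D\Phi(u)w|\ge2|u||w|$. Since $J=D\Phi(u)Du$, it follows that $|(Du)v|\le|\operatorname{curl}g||v|/(2|u|)$. From $N=DV(u)Du$ we obtain
$$\frac{|Nv|}{|v|}\le C|u|^{-1/2}|\operatorname{curl}g|,\qquad\|N\|\le C|u|^{1/2}\|Du\| .\tag{4}$$
In particular, $|Nv|\le C|u||\operatorname{curl}g|$.

Differentiating $v^{\mathsf T}\eta v=0$ shows that the range of $N$ lies in the plane $g^\perp$. Hence $\sigma_2(N)$ is the determinant of $N$ restricted to this plane. The plane contains $v$, so that determinant is bounded in absolute value by the product of the two quantities in (4). This gives $|\sigma_2(N)|\le C|\operatorname{curl}g|\|Du\|$. Substituting into (3) proves the lemma. ∎

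*Proof of Theorem 1.* The density of $u(\theta)$ is
$$p(\theta,u)=\frac{\sqrt{\det P}}{2\pi}\,e^{-\theta\cdot\Phi(u)/2}.$$
Fix $u\ne0$ and move along the line $\theta+tV(u)$. The exponential is constant, and $\det P$ is affine in $t$ with slope $2|u|^{-1/2}u^{\mathsf T}Pu$. Therefore
$$(V(u)\cdot\nabla_\theta)^2p=-\frac{(u^{\mathsf T}Pu)^2}{|u|(\det P)^2}\,p .$$
Integrating by parts twice in $\theta$ for each fixed $u$ gives
$$\mathbb E\int_Bv^{\mathsf T}(\nabla^2\psi)v=-\int_B\int_{\mathbb R^2}\psi\,\frac{(u^{\mathsf T}Pu)^2}{|u|(\det P)^2}\,p\;du\,d\theta=-c_0 .$$
The constant $c_0>0$ depends on neither the sampler nor the model. By Lemma 5,
$$c_0\le C\,\mathbb E\int_B|\operatorname{curl}g|\,(\|Du\|+|u|).\tag{5}$$
Let $R_1^2$ be the average of $\mathbb E|\operatorname{curl}g|^2$ over $B$. If $R_1=0$, the integrand in (5) vanishes almost surely, which is impossible.

The matrix $H^{-1/2}FPF^{\mathsf T}H^{-1/2}$ is an orthogonal projection, so $FPF^{\mathsf T}\preceq H$. As $P\succ I/2$, we get $|\partial_iu|^2\le2\|\partial_i\hat z\|_H^2$ and $\mathbb E|u|^2\le4$. Cauchy–Schwarz in (5) now gives $R_1(1+W)\ge c$.

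Finally, the data term has no curl, so $\operatorname{curl}\tilde g=-\frac1{2s}\sum_j\operatorname{curl}g_j$. The mean of $s$ i.i.d. vectors has at least $1/s$ times the second moment of one of them. Applying this conditionally on the shared randomness gives $R^2\ge R_1^2/(4s)$. ∎

### A.2 Distributions Which Solves and Products Cannot Distinguish

The *transcript* of an algorithm is its list of queries and answers. We first work with complex Hermitian matrices and complex queries.

**Lemma 6.** *Let $k\ge1$, $r=4k+1$ and $\epsilon>0$. There are probability measures $\nu_\pm$, compactly supported in the $r\times r$ Hermitian matrices with spectrum in $(1,\kappa)$, with the following properties. Every deterministic algorithm with budget $k$ has the same transcript law under both, and*
$$\Big|\int\log\det A\;d(\nu_+-\nu_-)\Big|\ge2E_{2k}-\epsilon .$$

*Proof.* **Step 1: leaving out one eigenvalue.** Take $x_0<\dots<x_r$ in $(1,\kappa)$. Let $O_i$ be the law of $U\operatorname{diag}(x_j:j\ne i)U^*$, with $U$ Haar unitary. Write $\Delta$ for the Vandermonde determinant, and put
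$$\Delta_i=\Delta(x_j:j\neq i)>0,\qquad\sigma=\sum_{i=0}^r(-1)^i\Delta_iO_i .$$
Let $\Xi$ be Hermitian with distinct eigenvalues $\xi_1,\dots,\xi_r$. The Harish-Chandra–Itzykson–Zuber formula [18] states that
$$\int e^{\mathrm i\operatorname{tr}(\Xi A)}\,dO_i(A)=c_r\frac{\det[e^{\mathrm i\xi_ax_j}]_{a,\,j\ne i}}{\Delta(\xi)\,\Delta_i},$$
where $c_r$ depends only on $r$. By Laplace expansion, the Fourier transform $\hat\sigma(\Xi)$ is a multiple of the determinant with first row $(1,\dots,1)$ and further rows $(e^{\mathrm i\xi_ax_j})_{j=0}^r$. If some $\xi_a=0$, two rows coincide. By continuity, $\hat\sigma$ vanishes on all singular matrices.

Let $w$ be the convolution of $\sigma$ with a smooth probability density supported near zero. If that support is small, $w$ is smooth and compactly supported in the matrices with spectrum in $(1,\kappa)$. Its Fourier transform also vanishes on singular matrices.

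**Step 2: slices.** For a subspace $\mathcal V\subset\mathbb C^r$, a *$\mathcal V$-slice* is a translate of $T_{\mathcal V}=\{Z=Z^*:Z\mathcal V=0\}$. Matrices orthogonal to $T_{\mathcal V}$ have a zero block on $\mathcal V^\perp\times\mathcal V^\perp$, so their rank is at most $2\dim\mathcal V$. If $\dim\mathcal V\le2k$, they are all singular. The marginal of $w$ along $T_{\mathcal V}$ then has zero Fourier transform, so $w$ integrates to zero over every $\mathcal V$-slice.

**Step 3: adaptive queries.** Let $f(A)$ be the bounded output of a deterministic algorithm making exactly $j$ solves and $l$ products. We claim that every $\mathcal V$-slice $\mathcal A$ with $\dim\mathcal V+j+l\le2k$ satisfies
$$\int_{\mathcal A}f(A)\,w(A)\,(\det A)^{-2j}\,dA=0 .\tag{6}$$
The integrand is taken to be zero outside the support of $w$, and we may assume that $\mathcal A$ contains a positive definite matrix. We use induction on $j+l$. If $j+l=0$, then $f$ is constant and Step 2 applies.

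Suppose that the first query is a product with $b$. Partition $\mathcal A$ into $(\mathcal V+\mathbb Cb)$-slices. The answer is constant on each, so Fubini's theorem and the induction hypothesis give (6).

Suppose instead that the first query is a solve against $b$. In blocks for $\mathcal V\oplus\mathcal V^\perp$, only $A_{22}$ varies over $\mathcal A$. We use its translate $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$ as the coordinate. By block elimination, the answer is determined by $S^{-1}b'$, where $b'=b_2-A_{21}A_{11}^{-1}b_1$ is constant on $\mathcal A$. Choose an orthonormal basis of $\mathcal V^\perp$ in which $b'$ is a multiple of $e_1$. Every $S\succ0$ is uniquely of the form
$$S=\begin{pmatrix}\lambda+a^*Qa&a^*Q\\ Qa&Q\end{pmatrix},\qquad\lambda>0,\quad Q\succ0,$$
with $a$ a complex vector. In these coordinates,
$$S^{-1}e_1=\lambda^{-1}\binom1{-a},\qquad\det A=\lambda\det A_{11}\det Q,\qquad dS\propto(\det Q)^2\,d\lambda\,da\,dQ .$$
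The last factor is the real Jacobian of $a\mapsto Qa$.

Fix $(\lambda,a)$. This fixes the answer, and $Q$ affinely parametrises a slice for the subspace $\mathcal V+\mathbb C(0,1,-a)$. On this slice, $(\det Q)^2$ is a constant multiple of $(\det A)^2$. The integral over $Q$ is therefore a multiple of (6) with $j-1$ solves, and vanishes. This proves the claim.

Define the signed measure $\nu=w(A)(\det A)^{-2k}dA$. Pad any algorithm to exactly $k$ solves and $k$ products. Taking $\mathcal V=0$ in (6) shows that $\nu$ annihilates every bounded function of the transcript, including constants. Its positive and negative parts thus have equal mass. Their normalisations $\nu_\pm$ have the same transcript law.

**Step 4: separating the log-determinants.** The measures $O_i$ have disjoint compact supports, and $\det A=x_i^{-1}\prod_jx_j$ under $O_i$. As the smoothing shrinks, $\nu_+-\nu_-$ therefore converges weakly to $\sum_ic_iO_i$, where
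$$c_i\propto\frac{x_i^{2k}}{\prod_{j\ne i}(x_i-x_j)},\qquad\sum_i|c_i|=2 .$$
The $c_i$ alternate in sign. A divided difference of order $r$ annihilates polynomials of degree at most $4k$, so $\sum_ic_ip(x_i)=0$ for all $p\in\Lambda_{2k}$. For any such $p$, the limiting difference of mean log-determinants thus has absolute value
$$\Big|\sum_ic_i\big(\log x_i-p(x_i)\big)\Big| .$$
Take $p$ to be the best approximation to $\log$. The space $\Lambda_{2k}$ is a Chebyshev system of dimension $r$. By the alternation theorem, the error equals $\pm E_{2k}$ with alternating signs at $r+1$ points. With these points as the $x_i$, the expression equals $2E_{2k}$. Moving any endpoint slightly inwards and using sufficiently narrow smoothing loses at most $\epsilon$. ∎

### A.3 Bias and Circulation

*Proof of Theorem 2.* Let $k=q+1$, $r=4k+1$ and $m=\lfloor n/(2r)\rfloor=\lfloor n/(8q+10)\rfloor$. Represent a Hermitian matrix $A$ by the real symmetric matrix
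$$\begin{pmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{pmatrix}.$$
This doubles each eigenvalue's multiplicity, and a real query to it is one complex query to $A$.

Let $\mu_\pm$ be the law of a block diagonal matrix with $m$ independent such blocks drawn from $\nu_\pm$, padded with $\sqrt\kappa\,I$. A query to the whole matrix is answered by one query to each block. Changing the law of one block at a time, with the others fixed, Lemma 6 shows that budget $k$ cannot distinguish $\mu_+$ from $\mu_-$. Moreover,
$$\Big|\int\log\det H\;d(\mu_+-\mu_-)\Big|\ge2m(2E_{2k}-\epsilon).\tag{7}$$

Fix a seed $\omega$ and a base point $H_\circ\in\mathcal H$. Let $\Gamma_\omega$ be the supremum in the definition of $\Gamma$, and put
$$Y(H)=\mathcal I_\omega(H_\circ,H)-\operatorname{tr}(G_\omega(H)H).$$
Suppose that $H$ and $H'$ give the same transcript. Every query and its answer, of either type, form a linear constraint on the matrix. By induction over the queries, all matrices on the segment from $H$ to $H'$ give that transcript, so $G_\omega$ is constant there. The circulation around $(H_\circ,H,H')$ is then $Y(H)-Y(H')$, and hence $|Y(H)-Y(H')|\le\Gamma_\omega$.

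Since the transcript laws agree, we can couple $\mu_+$ and $\mu_-$ so that the transcripts coincide almost surely. It follows that $|\int Y\,d(\mu_+-\mu_-)|\le\Gamma_\omega$.

Next, write $\operatorname{tr}(G_\omega(H)H)=\sum_ie_i^{\mathsf T}G_\omega(H)(He_i)$. Each summand is bounded on the supports of $\mu_\pm$, and can be computed with budget $q+1=k$. Its mean is therefore the same under both measures. Consequently,
$$\Big|\int\mathcal I_\omega(H_\circ,H)\;d(\mu_+-\mu_-)\Big|\le\Gamma_\omega .$$
We average over $\omega$, using local boundedness of $\mathbb E\|G_\omega\|$ to exchange the integrals. By the definition of $\beta$, the left side of (7) is at most $\Gamma+2\beta$. Letting $\epsilon\to0$ proves the lower bound.

For the converse, we differentiate a stochastic trace estimate, as is done for ordinary polynomials in [13]. Let $p\in\Lambda_q$ attain $E_q$, draw $z\sim\mathcal N(0,I)$, and let $G$ be the gradient of $z^{\mathsf T}p(H)z$. This is a linear combination of the matrices $(H^iz)(H^jz)^{\mathsf T}$ with $|i|,|j|\le q$, so its budget is $q$. Since $|\operatorname{tr}p(H)-\log\det H|\le nE_q$, its bias is at most $2nE_q$. ∎

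### A.4 Approximating the Logarithm

**Lemma 7.** *Let $a=\kappa^{1/4}\ge2$. For all $d\ge0$,*
$$(\log2)\,e^{-8d/a}\ \le\ E_d\ \le\ \frac\pi{\sinh((4d+2)/a)} .$$

*Proof.* Rescaling the variable, we may work on $[a^{-2},a^2]$.

For the lower bound, let $p$ attain $E_d$, and put $b=a/\sqrt2$ and
$$f(x)=p(2x)-p(x/2)-2\log2 .$$
Then $f\in\Lambda_d$ has constant coefficient $-2\log2$, and $|f|\le2E_d$ on $[b^{-2},b^2]$. Write $\frac12(f(x)+f(1/x))=\rho(x+1/x)$, where $\rho$ is a polynomial of degree at most $d$. It is bounded by $2E_d$ on $[2,b^2+b^{-2}]$. Chebyshev's bound on growth outside an interval gives
$$\max_{[-2,2]}|\rho|\le2E_d\Big(\frac{b+1}{b-1}\Big)^{2d}\le2E_d\,e^{8d/a},$$
where the last step uses $b\ge\sqrt2$. The mean of $\rho(2\cos t)$ over a period is the constant coefficient $-2\log2$. This proves the lower bound.

For the upper bound, let $T_{2d+1}$ be the Chebyshev polynomial, and define
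$$\chi(x)=\sqrt x\;T_{2d+1}\Big(\frac{\sqrt x-1/\sqrt x}{a-1/a}\Big).$$
This is a combination of $x^{-d},\dots,x^{d+1}$, and $|\chi(x)|\le\sqrt x$ on the interval. We have $|T_{2d+1}(\mathrm i\sinh\gamma)|=\sinh((2d+1)\gamma)$ for $\gamma\geq0$, and $2/(a-1/a)=\sinh\log\frac{a+1}{a-1}\ge\sinh(2/a)$. Hence
$$|\chi(-t)|\ge\sqrt t\,\sinh((4d+2)/a)\qquad(t>0).$$
Now put
$$p(x)=\int_0^\infty\Big(\frac1{1+t}-\frac{1-\chi(x)/\chi(-t)}{x+t}\Big)dt .$$
By (1), the integral converges on the interval, and
$$|p(x)-\log x|\le\frac1{\sinh((4d+2)/a)}\int_0^\infty\frac{\sqrt x\,dt}{\sqrt t\,(x+t)}=\frac\pi{\sinh((4d+2)/a)} .$$
The integrand defining $p$ lies in the finite-dimensional space $\Lambda_d$ for each $t$, so $p\in\Lambda_d$. ∎

*Proof of Corollary 3.* With $n$ products, an estimator can read $H$ and return $H^{-1}$, so $q^*\le n$. If $\beta=\Gamma=0$, Theorem 2 forces $n<8q+10$.

Now let $a=\kappa^{1/4}\ge2$ and $0<\beta\le1$. By Lemma 7, the choice $q=\lceil\frac a4\log(1+4\pi n/\beta)\rceil$ gives $2nE_q\le\beta$. This proves the upper bound.

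For the lower bound, let $q=q^*(\beta)$. If $n<8q+10$, then $q+1>n/10$. Otherwise, $m=\lfloor n/(8q+10)\rfloor$ is at least $1$ and at least $n/(20(q+1))$. With $x=(q+1)/a$, Theorem 2 and Lemma 7 give
$$\beta\ge2m(\log2)e^{-16x}.$$
The first bound on $m$, with $\beta\le1$, gives $x\ge0.02$. The second gives $n/(\beta a)\le15xe^{16x}$. Together, they imply $\log(2+n/(\beta a))\le Cx$. ∎

### A.5 Properties of the Randomly Shifted Estimator

*Proof of Theorem 4.* We work in an eigenbasis of $H$, with eigenvalues $\lambda_a$.

**(a)** We have $\partial(-z_j^{\mathsf T}v_j)=v_j^{\mathsf T}(\partial H)v_j$, so $G=\nabla\varphi$. Both expectations follow from (1).

**(b)** The first quantity is $\operatorname{tr}(H\,\mathbb EG)=n$. Since $\partial v_j=-(H+t_jI)^{-1}(\partial H)v_j$, the second is
$$\sum_{a,b}X_{ab}^2\int_0^\infty\frac{\lambda_a^2}{(\lambda_a+t)^2}\,\frac{\lambda_b}{(\lambda_b+t)^2}\,dt\le\|X\|_F^2 .$$

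**(c)** Put $\gamma_j(\lambda)=w_j\lambda/(\lambda+t_j)^2$. For $\lambda\in(1,\kappa)$, the two end terms $\gamma_0$ and $\gamma_{s-1}$ are at most $\delta$. The others equal $hf(\log(t_j/\lambda))$, where
$$f(x)=\frac{e^x}{(1+e^x)^2}\le\min\{\tfrac14,e^{-|x|}\}.$$
Since $\delta\le1/s\le h$, every $\gamma_j$ is at most $h$.

The Fourier transform of $f$ is $\pi\xi/\sinh(\pi\xi)$. For $h\le1$, Poisson summation gives, uniformly in $x$,
$$\Big|h\sum_{j\in\mathbb Z}f(x+jh)-1\Big|\le2\sum_{l\ge1}\frac{2\pi^2l/h}{\sinh(2\pi^2l/h)}\le3e^{-\pi^2/h}.$$
The lattice nodes omitted from (2) lie below $\delta$ or above $\kappa/\delta$. Each of these two tails contributes at most $h\delta/(1-e^{-h})\le2\delta$. Thus, for every $U$,
$$\Big|\sum_j\gamma_j(\lambda)-1\Big|\le\epsilon:=6\delta+3e^{-\pi^2/h}.$$

Conditionally on $U$, the estimate $\operatorname{tr}(G\,\partial H)$ is a sum of independent Gaussian quadratic forms. Its conditional variance is
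$$2\sum_{a,b}X_{ab}^2\sum_j\gamma_j(\lambda_a)\gamma_j(\lambda_b)\le2h(1+\epsilon)\|X\|_F^2 .$$
Its conditional mean differs from $\operatorname{tr}X$ by at most $\epsilon\sum_a|X_{aa}|\le\epsilon\sqrt n\|X\|_F$. By assumption $n\le e^{\pi^2/h}$, so
$$n\epsilon^2\le\frac{72}{ns^2}+18e^{-\pi^2/h}\le Ch .$$
The total variance is therefore at most $Ch\|X\|_F^2$, and $h\le6\log(\kappa ns)/s$.

**(d)** As $s\to\infty$, we have $h\to0$. Since $\varphi(I)=0$, we can write $\varphi(H)$ as the integral of $G$ along the segment from $I$ to $H$. Parts (a) and (c), with Minkowski's inequality, show that $\varphi(H)\to\log\det H$ in mean square for each $H\in\mathcal H$.

Each $\varphi$ is concave, because matrix inversion is operator convex. Random concave functions which converge pointwise in probability on an open convex set also converge uniformly in probability on compact subsets [19]. Hence
$$0\le\max\mathcal L-\mathcal L(\tilde\theta)\le\sup_\theta|\varphi(H_\theta)-\log\det H_\theta|\to0$$
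in probability. ∎
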